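# Beyond the gain–loss ratio: a dual ranking of incomplete markets over long horizons

Claude

*Autonomous unpublished manuscript*

The best gain–loss ratio summarizes a market by one number, and risk-averse investors need not agree with the ranking it gives. This article determines, except for ties, when all of them agree over long horizons. The markets are arbitrage-free, in discrete time and possibly incomplete, with bounded returns whose law depends on a finite, observable Markov regime. Each market is assigned a curve of growth rates of power and exponential utility investors. Suppose the curve of one market, started in its worst regime, lies strictly above that of another, started in its best regime. Then beyond a fixed horizon every bounded strategy in the second market is stochastically dominated, in the second order, by a strategy in the first. The weak inequality between the curves is necessary. For independent, identically distributed returns, the two end values of the curve add up to the growth rate of the best gain–loss ratio.

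**Keywords:** gain–loss ratio; incomplete markets; martingale measures; stochastic dominance; Rényi divergence

## 1. Introduction

To compare two financial markets is to ask in which of them an investor with a given capital and horizon would rather trade. The good-deal literature attaches one number to each market: the best Sharpe ratio [6], the best generalized Sharpe ratio of a chosen utility function [5], or the best ratio of expected gain to expected loss [1]. Each number has a dual description as a distance from the physical measure to the set of martingale measures. For the gain–loss ratio in multiperiod markets with infinitely many states, this description was given by Pınar [17], whose article is our starting point.

A large gain–loss ratio is meant to appeal to many investors. However, Biagini and Pınar [2] found the best ratio to be a poor measure of performance. We therefore ask what has to be known about two markets to be sure that *every* risk-averse investor prefers the first.

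For complete markets, the answer is the convex order of the pricing densities. This is Blackwell's order [3] on the statistical experiments formed by the physical and the martingale measure. Mu, Pomatto, Strack and Tamuz [16] proved that, for a generic pair of experiments with bounded log-likelihood ratios, the order holds after sufficiently many independent repetitions exactly when all Rényi divergences are strictly ordered. They also computed the resulting rate of exchange between experiments. Their theorem covers complete markets with independent, identically distributed (i.i.d.) returns, and its extension to several hypotheses [11] again concerns product measures.

An incomplete market has many martingale measures. Their transition probabilities can depend on the whole history, and as a rule none of their densities is least in the convex order (see [15] for the exceptional case). The long-horizon results that we know for such sets concern particular error exponents [4], or one utility function that behaves like a power at large wealth [12,13].

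We prove two comparison results for markets with bounded returns and finitely many regimes. The first is dual. If the minimal Rényi divergences of one market exceed those of another, then over a long horizon each bounded martingale density of the first market dominates, in the convex order, some martingale density of the second. The second result is the criterion announced in the abstract. Its horizon is the same for all concave non-decreasing utility functions and all initial capitals, and it gives the exact rate at which trading periods in one market can replace periods in the other.

The building blocks of the proof are the densities bounded above and away from zero that appear in [17]. As in [16], the convex order is checked strike by strike through large deviations. Small and intermediate strikes are handled by mixing densities, in the way Cover [7] mixes portfolios. Mixing spoils the large strikes, so we cap the mixture and steer what exceeds the cap by a feedback rule. The rule is analysed by doubling variables, a device of Crandall and Lions [8].

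## 2. Background

A *market* $\mathcal M$ has a risk-free asset with price one, $d$ stocks and a finite set of regimes. For each regime $i$ we are given a law $\pi_i$ for the pair formed by the next regime and the vector of stock returns. The returns are bounded, but may take infinitely many values. Starting from $I_0=i$, the pair $(I_t,X_t)$ has conditional law $\pi_{I_{t-1}}$ given the past, and $\{\mathcal F_t\}$ is the filtration generated by these pairs. A market with one regime has i.i.d. returns.

A strategy is a bounded predictable process $\xi$ of amounts invested in the stocks. Its *gain* over $T$ periods is $G=\sum_{t=1}^T\xi_t\cdot X_t$. All markets are assumed arbitrage-free: under each $\pi_i$, $\xi\cdot X\ge0$ implies $\xi\cdot X=0$. We may take $\xi$ in the linear span of the support of $X$, and by compactness there is then $c_0>0$ with

$$\mathbb E(\xi\cdot X)_-\ge c_0|\xi| \tag{1}$$

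in every regime.

A *martingale density* is a bounded, $\mathcal F_T$-measurable $Z\ge0$ with $\mathbb EZ=1$ and $\mathbb E[ZG]=0$ for all gains $G$. We write $\mathcal D^i_T$ for the set of these densities, and $\mathcal P^i_T$ for those bounded away from zero. Every $Z\in\mathcal D^i_{T+T'}$ factorizes as $Z_1Z_2$, where $Z_1\in\mathcal D^i_T$ and, for almost every history up to $T$, the factor $Z_2$ belongs to $\mathcal D^{I_T}_{T'}$. On $\{Z_1=0\}$ the second factor can be chosen freely. Conversely, bounded products of this form are martingale densities.

For a concave function $u$, put $V(y)=\sup_x\{u(x)-xy\}$. The following is Fenchel's duality theorem for a continuous integral functional on $L^1$ (see [18]).

**THEOREM 1** *If $u:\mathbb R\to\mathbb R$ is concave, non-decreasing and Lipschitz, then*

$$\sup_G\mathbb Eu(G)=\inf\{\mathbb EV(Y)\mid Y\in L^\infty_+,\ \mathbb E[YG]=0\text{ for all gains }G\}.$$

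The choice $u(x)=x_+-\lambda x_-$ gives the gain–loss duality of [2,17]. There is no gain with $\mathbb EG_+>\lambda\mathbb EG_-$ exactly when some $Z\in\mathcal P^i_T$ has $\operatorname{ess\,sup}Z\le\lambda\operatorname{ess\,inf}Z$. The smallest such $\lambda$ is the *best gain–loss ratio* $\lambda^*_T$. By (1) it is finite for $T=1$, so products show that no $\mathcal P^i_T$ is empty.

We use three other classical results.

- If a real function $f(x,y)$ is convex and continuous in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_yf=\sup_y\min_xf$ [10].
- A sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost surely to an integrable limit [14].
- The gains of all predictable processes, bounded or not, form a set closed under convergence in probability [9, Chapter 6].

For bounded random variables, $G$ *dominates $G'$ in the second order* if $\mathbb E(k-G)_+\le\mathbb E(k-G')_+$ for all $k$. Equivalently, $\mathbb Eu(G)\ge\mathbb Eu(G')$ for every concave, non-decreasing, upper semicontinuous $u:\mathbb R\to[-\infty,\infty)$.

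For densities, $Z'\le_{cx}Z$ means that $\mathbb EV(Z')\le\mathbb EV(Z)$ for all lower semicontinuous convex $V$. This holds if, for each strike $k>0$, one of the following equivalent inequalities does:

$$\mathbb E(k-Z')_+\le\mathbb E(k-Z)_+,\qquad \mathbb E[Z'\wedge k]\ge\mathbb E[Z\wedge k],\qquad \mathbb E(Z'-k)_+\le\mathbb E(Z-k)_+. \tag{2}$$

The next section defines dominance between markets and the curve that governs it. We then compare martingale densities, and finally return to strategies.

## 3. Dominance and the spectrum of a market

*Definition 1* The market $\mathcal M$ over $T$ periods *dominates* the market $\mathcal N$ over $T'$ periods, written $\mathcal M_T\succeq\mathcal N_{T'}$, if, whatever the two initial regimes, every $T'$-period gain of $\mathcal N$ is dominated in the second order by a $T$-period gain of $\mathcal M$.

Every risk-averse investor then weakly prefers $\mathcal M$, at every initial capital. This remains true for an investor who owes an integrable liability that is independent of the markets and revealed at maturity. In particular, the gain–loss hedging value [17] of such a liability is no larger in $\mathcal M$, for every $\lambda$.

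*Example 1* In the binomial market $\mathcal B$ the return is $0.1$ or $-0.1$ with probabilities $3/4$ and $1/4$. The one-period density takes the values $2/3$ and $2$, so $\lambda_T^*=3^T$. In a second market the return is $0.005$ or $-0.495$ with probabilities $0.999$ and $0.001$. Its density takes the values $990/999$ and $10$, so $\lambda^*_T>10^T$. Yet the optimal logarithmic growth per period is about $0.131$ in $\mathcal B$ and only $0.007$ in the second market.

One number is thus not enough, and we replace it by a family. For $\alpha\in[-\infty,\infty]$ let $p=\alpha/(\alpha-1)$, with $p=1$ at both ends, and define

$$u_\alpha(x)=\frac{(1+x)^p}{p}\quad(\alpha\le\tfrac12),\qquad u_\alpha(x)=-\Big(1-\frac xp\Big)_+^p\quad(\alpha\ge\tfrac12).$$

In the first formula the value is $-\infty$ for $x<-1$. We read $0^p=\infty$ for $p<0$, and set $u_0(x)=\log(1+x)$ and $u_1(x)=-e^{-x}$.

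Up to scale, the finite values $\alpha<1$ give constant relative risk aversion $1/(1-\alpha)$. The values $\alpha>1$ give investors who minimize a moment of their shortfall below a target. At $\alpha=-\infty$ the investor maximizes expected gain subject to a limited loss, and at $\alpha=\infty$ the investor minimizes expected shortfall.

With $U=\sup_G\mathbb Eu_\alpha(G)$ over $T$ periods from regime $i$, put

$$R^i_T(\alpha)=\frac1p\log(pU)\quad(\alpha\le\tfrac12),\qquad R^i_T(\alpha)=-\log(-U)\quad(\alpha\ge\tfrac12), \tag{3}$$

and $R_T^i(0)=U$. The dual quantities are the Rényi divergences

$$d_\alpha(Z)=-\frac1\alpha\log\mathbb EZ^\alpha\quad(\alpha\le\tfrac12),\qquad d_\alpha(Z)=\frac1{\alpha-1}\log\mathbb EZ^\alpha\quad(\alpha\ge\tfrac12).$$

At $\alpha=-\infty,0,1,\infty$ their values are, respectively,

$$-\log\operatorname{ess\,inf}Z,\qquad-\mathbb E\log Z,\qquad\mathbb E[Z\log Z],\qquad\log\operatorname{ess\,sup}Z.$$

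For $Z\in\mathcal P^i_T$, the function $\alpha\mapsto d_\alpha(Z)$ is non-negative and continuous on $[-\infty,\infty]$. It is non-increasing up to $1/2$ and non-decreasing afterwards.

Power utility duality is well known (see e.g. [5]). We need it with densities bounded on both sides and with the end points included, so we give a proof.

**LEMMA 1** *The function $R^i_T$ is continuous on $[-\infty,\infty]$, and*

$$R^i_T(\alpha)=\inf_{Z\in\mathcal D^i_T}d_\alpha(Z)=\inf_{Z\in\mathcal P^i_T}d_\alpha(Z).$$

*Proof* Fix $\alpha$ and let $V$ be the conjugate of $u=u_\alpha$. For finite $\alpha\ne0,1$ and $y>0$, it equals $y-y^\alpha/\alpha$ if $\alpha\le1/2$, and $(p-1)y^\alpha-py$ if $\alpha\ge1/2$. For $\alpha=0,1$ it equals $y-1-\log y$ and $y\log y-y$. For $\alpha=-\infty$ it equals $y$ on $[1,\infty)$, and for $\alpha=\infty$ it equals $-y$ on $[0,1]$; in these two cases it is infinite elsewhere.

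In each case, the increasing map (3) sends $\inf_{y>0}\mathbb EV(yZ)$ to $d_\alpha(Z)$. Since $\mathbb Eu(G)\le\mathbb EV(yZ)$, we get $R^i_T(\alpha)\le d_\alpha(Z)$ on $\mathcal D^i_T$.

For the reverse inequality, let $u^m(x)=\inf_{1/m\le y\le m}\{V(y)+xy\}$. These Lipschitz functions decrease to $u$. Define $U^m_0(j,x)=u^m(x)$ and

$$U^m_t(j,x)=\sup_\xi\mathbb E\big[U^m_{t-1}(I_1,x+\xi\cdot X_1)\mid I_0=j\big]. \tag{4}$$

Let $Z_t$ be a product of $t$ fixed one-period densities bounded away from zero, starting in regime $j$. By induction, $U^m_t(j,x)\le\mathbb EV(yZ_t)+xy$ whenever $yZ_t$ lies in $[1/m,m]$. For large $m$ we can use two values $y_1<y_2$ with an arbitrarily large ratio. This gives

$$U^m_t(j,x)\le\text{const}+y_1x_+-y_2x_-\qquad(t\le T).$$

By (1), the finite concave objective in (4) then tends to $-\infty$ as $|\xi|\to\infty$. The maxima of decreasing continuous functions with compact upper level sets converge to the maximum of their limit. So, by induction and monotone convergence, $U^m_t$ decreases to the solution $U_t$ of (4) started from $u$.

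By the scaling of $u$, each $U_t(j,\cdot)$ is a positive multiple of $u$, or $u$ plus a constant when $\alpha=0$. A maximizer is a vector depending on $(t,j)$, multiplied by $1+x$, by $(1-x/p)_+$ or, when $\alpha=1$, by one. The resulting strategy is bounded, and hence $U_T(i,0)=U$. Theorem 1, applied to $u^m$, now gives

$$\inf_{y>0,\ Z\in\mathcal P^i_T}\mathbb EV(yZ)\le\sup_G\mathbb Eu^m(G)\le U^m_T(i,0)\longrightarrow U.$$

This proves the two formulas.

As an infimum of continuous functions, $R^i_T$ is upper semicontinuous. For lower semicontinuity, fix $\alpha$ and a nearly optimal $G$. After multiplying $G$ by a constant slightly below one, it stays nearly optimal and its values lie in a compact subset of the interior of the domain of $u_\alpha$. The quantity (3) computed from this fixed $G$ is continuous in the parameter at $\alpha$, and it is a lower bound for $R^i_T$. ■

Put $R^-_T=\min_iR^i_T$ and $R^+_T=\max_iR^i_T$. Factorization of densities and Lemma 1 show that $R^-_T$ is superadditive and $R^+_T$ is subadditive in $T$. This follows by conditioning for finite $\alpha\neq0,1$, and by continuity for the other values. Hence the limits

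$$R^-=\lim_T\frac{R^-_T}{T}=\sup_T\frac{R^-_T}{T},\qquad R^+=\lim_T\frac{R^+_T}{T}=\inf_T\frac{R^+_T}{T} \tag{5}$$

exist. We call them the *lower* and *upper spectrum*, and add the name of the market as a subscript when needed.

With one regime both equal $R_1$, whose values are given by concave programs in $d$ variables. In that case $R_1(\alpha)\ge R_1(1/2)>0$ unless the returns have mean zero.

## 4. The dual comparison of markets

Two lemmas prepare the comparison. The first shows that the moment bounds of Lemma 1 survive truncation, uniformly in the density and in the order.

**LEMMA 2** *Fix a horizon $a$, a regime $i$ and $\delta,\eta>0$, and let $R=R^i_a$. If $B$ is large enough, then for all $\rho\in\mathcal D^i_a$ and $s\ge0$,*

$$\mathbb E\big[\rho\,(\rho\wedge e^B)^s;\ \rho\ge e^{-B}\big]\ge e^{s(R(1+s)-\delta)-\eta}, \tag{6}$$

$$\mathbb E\big[(\rho\vee e^{-B})^{-s};\ \rho\le e^{B}\big]\ge e^{s(R(-s)-\delta)-\eta}. \tag{7}$$

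*Proof* Let $\bar R=\max R$, and choose $s_0>0$ with $1-2s_0\ge e^{s_0\bar R-\eta}$. From $e^x\ge1+x$ and $x\log x\ge-1$, the left side of (6) is at least $1-e^{-B}-s$. This settles $s\le s_0$ once $e^{-B}\le s_0$.

For $s\ge s_0$, the exponent $p=1+1/s$ lies in the compact interval $[1,1+1/s_0]$. By (3) and continuity, there are finitely many variables $L=1-G$, with $G$ a gain, such that for each $s\ge s_0$ one of them satisfies $\mathbb EL_+^p\le e^{\delta/2-R(1+s)}$. Let $\kappa$ bound them in absolute value, and choose $\theta\in(0,1)$ with $1-2\theta\kappa\ge e^{-\min(\eta,\delta/2)}$.

If $\mathbb E[\rho;\rho>e^B]\ge\theta$, the left side of (6) is at least $\theta e^{sB}$. For large $B$ this exceeds $e^{s\bar R}$ for all $s\ge s_0$.

Otherwise, let $\tilde\rho=\rho1_{\{|\log\rho|\le B\}}$. When $e^{-B}\le\theta$ we have $\mathbb E[\rho-\tilde\rho]\le2\theta$. Since $\mathbb E[\rho L]=1$, it follows that $\mathbb E[\tilde\rho L]\ge1-2\theta\kappa$. Hölder's inequality gives

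$$\mathbb E\tilde\rho^{1+s}\ge(1-2\theta\kappa)^{1+s}(\mathbb EL_+^p)^{-s},$$

and (6) follows.

For (7), fix $\rho^0\in\mathcal P^i_a$ and take $B$ with $(e^\delta-1)\rho^0\ge e^{-B}$. Then $\rho\vee e^{-B}\le\rho+(e^\delta-1)\rho^0$, which is $e^\delta$ times a martingale density. By Lemma 1,

$$\mathbb E(\rho\vee e^{-B})^{-s}\ge e^{s(R(-s)-\delta)}.$$

The event $\{\rho>e^B\}$ has probability at most $e^{-B}$, and the integrand is smallest there. Omitting this event leaves at least the fraction $1-e^{-B}$ of the expectation. ■

The second lemma passes from exponential test functions over one step to monotone test functions over many steps. It requires no convexity of the function $\Gamma$. This matters because, in our application, $\Gamma$ is a minimum over martingale measures.

**LEMMA 3** *Let $B,C\ge1$ and $0<\eta<1$. The following holds for all $n\ge n_0(B,C,\eta)$. Let $\Gamma:[0,\infty)\to\mathbb R$ satisfy $\Gamma(0)=0$, and let $g:\mathbb R\to[1,e^{Cn}]$ be non-decreasing, with $g(\infty)=\sup g$. Assume that:*

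*(a) $Y_1,\dots,Y_n$ is an adapted sequence in $(-\infty,\infty]$ such that, almost surely, for all $t$ and $s\ge0$,*

$$\mathbb E\big[e^{s(Y_t\wedge B)}1_{\{Y_t\ge-B\}}\mid\mathcal F_{t-1}\big]\ge e^{\Gamma(s)-\eta};$$

*(b) the functions $v_0,\dots,v_n:\mathbb R\to(0,e^{Cn}]$ satisfy $v_n=g$, and for each $t\ge1$, $y\in\mathbb R$ and $s\ge0$ there is a finitely supported sub-probability measure $\nu$ on $[-B,B]$ with*

$$v_{t-1}(y)\le\int v_t(y+x)\,\nu(dx),\qquad\int e^{sx}\nu(dx)\le e^{\Gamma(s)}.$$

*Then $v_0(-\eta n)\le e^{6\eta n}\,\mathbb Eg(Y_1+\dots+Y_n)$.*

*Proof* Let $\mathcal A$ be the set of sub-probability measures $\mu$ on $[-B,B]$ with $\int e^{sx}\mu(dx)\ge e^{\Gamma(s)-\eta}$ for all $s\ge0$. Define non-decreasing functions by

$$w_n=g,\qquad w_{t-1}(z)=\inf_{\mu\in\mathcal A}\int w_t(z+x)\,\mu(dx).$$

By (a), $w_t\big(\sum_{\tau\le t}(Y_\tau\wedge B)\big)$ is a submartingale. Thus $w_0(0)\le\mathbb Eg(Y_1+\dots+Y_n)$. Backward induction also gives

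$$w_t(z)\ge e^{-\eta(n-t)}g\big(z-B(n-t)\big),\qquad v_t(y)\le g\big(y+B(n-t)\big). \tag{8}$$

Put $A=(B^2+1)/\eta$. For $0\le t,\tau\le n$ and $y,z\in\mathbb R$, consider

$$\Psi(t,\tau,y,z)=\log v_t(y-\eta n)-\log w_\tau(z)-\frac{(y-z)_+^2+(t-\tau)^2}{2A}-5\eta(n-t).$$

This function is bounded above. Choose a point $(t,\tau,y,z)$ at which it is within $\eta$ of its supremum, and set $s=(y-z)_+/A$ and $q=(t-\tau)/A$.

Suppose that $t<n$ and $\tau<n$. Comparing with the points $(t+1,\tau,y+x,z)$ and $(t,\tau+1,y,z+x)$, we obtain for $|x|\le B$

$$\log v_{t+1}(y+x-\eta n)\le\log v_t(y-\eta n)+sx+q-\tfrac72\eta,$$

$$\log w_{\tau+1}(z+x)\ge\log w_\tau(z)+sx+q-\tfrac32\eta.$$

By (b), the first inequality implies $\Gamma(s)+q\ge\frac72\eta$. By the definition of $w_\tau$, the second implies $\Gamma(s)+q\le\frac52\eta$. This contradiction shows that $\max(t,\tau)=n$.

If $\Psi\ge0$ at the chosen point, then $(y-z)_+$ and $|t-\tau|$ are at most $\ell=\sqrt{2A(C+1)n}$. So are $n-t$ and $n-\tau$. Once $\eta n\ge(2B+1)\ell$, the bounds (8) give $\Psi\le\eta\ell$ at this point. In every case, therefore, $\sup\Psi\le\eta(\ell+1)\le\eta n$ for large $n$. Evaluating $\Psi$ at $(0,0,0,0)$ proves the lemma. ■

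**THEOREM 2** *Suppose that $R^-_{\mathcal M,a}(\alpha)>R^+_{\mathcal N,b}(\alpha)$ for some horizons $a,b$ and all $\alpha\in[-\infty,\infty]$. Then there is $n_0$ with the following property. For all $n\ge n_0$, all initial regimes and every martingale density $Z$ of $\mathcal M$ over $an$ periods, there is a martingale density $Z'$ of $\mathcal N$ over $bn$ periods, bounded away from zero, with $Z'\le_{cx}Z$.*

*Proof* We first fix constants and construct $Z'$, and then check (2) for small, intermediate and large strikes. Time is counted in blocks, of $a$ periods in $\mathcal M$ and $b$ periods in $\mathcal N$. Write $R=R^-_{\mathcal M,a}$ and $R'=R^+_{\mathcal N,b}$. No constant, and no requirement that $n$ be large, will depend on $Z$, on the strike or on the initial regimes.

*Step 1: constants.* A *rule* $\rho$ assigns to each regime $j$ of $\mathcal N$ a density $\rho^j\in\mathcal P^j_b$. Applied in block $t$ according to the regime at its start, it produces a factor $\rho_t$. By Lemma 1 and compactness of $[-\infty,\infty]$, there are a finite set $\mathcal R$ of rules and $\delta>0$ such that

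$$r(\alpha):=\min_{\rho\in\mathcal R}\max_jd_\alpha(\rho^j)\le R(\alpha)-5\delta\quad\text{for all }\alpha. \tag{9}$$

The function $r$ is continuous, and $r(-s)$ and $r(1+s)$ are non-decreasing in $s\ge0$. Let $h=r(1)$, and let $\rho^*\in\mathcal R$ attain this value.

For the small strikes we use the convex, non-decreasing function

$$\Lambda(x)=\sup_{s\ge0}s\,(x-r(-s)).$$

It vanishes at $r(0)$, is finite for $x<r(-\infty)$ and is infinite for $x>r(-\infty)$. Also $\gamma:=\Lambda(r(0)+\delta)>0$.

For the intermediate strikes, put

$$J(x)=\min_{0\le\alpha\le1}\big\{(1-\alpha)x-\min(\alpha,1-\alpha)R(\alpha)\big\},$$

and define $J'$ in the same way from $R'$. Let $-R(0)<x<R(1)$. Taking $\alpha$ near $0$ and near $1$ shows that $J(x)<\min(x,0)$. It follows that $J'(x)>J(x)$: at an interior minimizer for $J'$ we use $R'<R$, and at an end point the value is $x$ or $0$. Moreover $J'(h)=0$, because Jensen's inequality gives $\log\mathbb E(\rho^{*j})^\alpha\ge-(1-\alpha)h$. Hence there is $\varepsilon_1>0$ with

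$$J'(x\wedge h)\ge J(x)+3\varepsilon_1\quad\text{for }x\in\Delta:=[-r(0)-2\delta,\ h+2\delta].$$

The function $\log\mathbb E(\rho^j)^\alpha$ is convex in $\alpha\in[0,1]$ and concave in $\rho^j$. So the minimax theorem and Lemma 1 give, for each $x\in\Delta$, a rule with

$$\min_{0\le\alpha\le1}\big\{(1-\alpha)(x\wedge h)+\log\mathbb E(\rho^j)^\alpha\big\}>J(x)+2\varepsilon_1\quad\text{for all }j. \tag{10}$$

By compactness, a finite set $\mathcal R_1\supseteq\mathcal R$ contains such a rule for every $x\in\Delta$. Let $B_0\ge1$ bound $|\log\rho^j|$ for all rules in $\mathcal R_1$.

For the large strikes, round each logarithm upwards by setting

$$\zeta(\rho^j)=\delta\big\lceil\delta^{-1}\log\rho^j\big\rceil+3\delta .$$

The pair formed by $\zeta(\rho^j)$ and the regime at the end of the block takes finitely many values. Let $p_0$ be the smallest positive probability of such a value under the measures $\rho^j\cdot\mathbb P$, over all $\rho\in\mathcal R$ and all $j$.

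Finally, put

$$\varepsilon=\min\Big(1,\varepsilon_1,\delta,\frac{\delta^2}{8B_0^2}\Big),\qquad\eta=\min\Big(\frac\varepsilon8,\frac\gamma7\Big),\qquad C=7+\log\frac1{p_0}+\Lambda\big(r(-\infty)-\delta\big).$$

Take $B\ge B_0+4\delta$ so large that Lemma 2 holds in every regime of $\mathcal M$.

*Step 2: construction.* Open one account for each rule in $\mathcal R_1$, with initial mass $e^{-\varepsilon n}$. Put the remaining mass $1-|\mathcal R_1|e^{-\varepsilon n}$ in a main account with rule $\rho^*$. An account with rule $\rho$ evolves by

$$A_t=\min(A_{t-1}\rho_t,\ K_t),\qquad K_t=e^{th+\delta n}.$$

Let $D_t$ be the overflow $A_{t-1}\rho_t-A_t$ summed over all accounts, and let $\bar A$ be the sum of their final values. Define

$$Z'=\bar A+\sum_{t=1}^nD_tN_t.$$

Here $N_t$ is a product of factors over the blocks $t+1,\dots,n$, with rules from $\mathcal R$ chosen adaptively in Step 5, and $N_n=1$.

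In each block, every piece of mass is multiplied by a martingale density for that block, and capping only moves mass between pieces. Thus $Z'$ is a martingale density, and it is bounded away from zero. With $C_1=(|\mathcal R_1|+1)e^{B_0}$ we have

$$\bar A\le C_1K_n,\qquad D_t\le C_1K_t,\qquad\sum_t\mathbb ED_t\le C_1e^{-\varepsilon n}. \tag{11}$$

Only the last bound needs proof. The expected overflow of an account is $A_0-\mathbb EA_n$, which is at most $e^{-\varepsilon n}$ for a small account. For the main account it is at most the probability, under the density $\prod_t\rho^*_t$, that $\sum_{\tau\le t}\log\rho^*_\tau>th+\delta n$ for some $t$. Under this density the summands have conditional mean at most $h$. The maximal Azuma–Hoeffding inequality bounds the probability by $e^{-\delta^2n/(8B_0^2)}$, and (11) follows.

Solving the recursion for a small account also gives

$$Z'\ge e^{-\varepsilon n}\min_{0\le t\le n}\Big\{e^{th}\prod_{\tau>t}\rho_\tau\Big\}\quad\text{for every }\rho\in\mathcal R_1. \tag{12}$$

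*Step 3: small strikes.* Let $k=e^{-nx}$ with $x\ge r(0)+2\delta$. Apply (12) to a rule attaining $r(-s)$. Since $h\ge0$, $r\ge0$ and $\varepsilon\le\delta$,

$$\mathbb E(Z')^{-s}\le(n+1)e^{ns(\delta+r(-s))}.$$

Markov's inequality, optimized over $s$, yields

$$\mathbb E(k-Z')_+\le k\,\mathbb P[Z'\le k]\le k(n+1)e^{-n\Lambda(x-\delta)}. \tag{13}$$

If $x-\delta>r(-\infty)$, the right side is zero and we are done.

Otherwise $\Lambda_0:=\Lambda(x-2\delta)\le C-7$ and $0\le x+2\delta\le B$. We apply Lemma 3 under $\mathbb P$, taking for $Y_t$ minus the logarithm of the factor of $Z$ in block $t$. By (7), condition (a) holds with $\Gamma(s)=s(R(-s)-\delta)$.

Let $g$ equal $e^{Cn}$ on $[n(x+\delta),\infty)$ and one elsewhere, and let

$$v_t(y)=e^{-(n-t)\Lambda_0}g\big(y+(n-t)(x+2\delta)\big).$$

Condition (b) holds with $\nu$ the mass $e^{-\Lambda_0}$ at the point $x+2\delta$. Indeed, by the definition of $\Lambda$ and by (9),

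$$s(x+2\delta)-\Lambda_0\le s(r(-s)+4\delta)\le\Gamma(s).$$

As $\eta\le\delta$, the lemma gives

$$e^{n(C-\Lambda_0-6\eta)}\le1+e^{Cn}\,\mathbb P[Z\le ke^{-\delta n}].$$

The left side is at least $2$. Hence, for large $n$,

$$\mathbb E(k-Z)_+\ge\tfrac k4e^{-n(\Lambda_0+6\eta)}.$$

By convexity, $\Lambda(x-\delta)\ge\Lambda_0+\gamma\ge\Lambda_0+7\eta$. Comparison with (13) proves the first inequality in (2).

*Step 4: intermediate strikes.* Let $k=e^{nx}$ with $x\in\Delta$. We have $Z\wedge k\le k^{1-\alpha}Z^\alpha$ for $0\le\alpha\le1$. Applying Lemma 1 block by block gives

$$\mathbb E[Z\wedge k]\le e^{nJ(x)}. \tag{14}$$

Put $x'=x\wedge h$, and take a rule satisfying (10). By (12),

$$Z'\wedge k\ge e^{-\varepsilon n+\Phi},\qquad\Phi=\min_{0\le t\le n}\Big\{tx'+\sum_{\tau>t}\log\rho_\tau\Big\}.$$

Let $\alpha_j$ be a minimizer in (10). Define $\tilde{\mathbb P}$ by tilting the law of each block that starts in regime $j$ by $(\rho^j)^{\alpha_j}/\mathbb E(\rho^j)^{\alpha_j}$. Let $m_j$ be the tilted mean of $\log\rho^j$. The relative entropy of the tilt is $H_j=\alpha_jm_j-\log\mathbb E(\rho^j)^{\alpha_j}$.

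The derivative in $\alpha$ of the expression in (10), at $\alpha_j$, is $m_j-x'$. It is zero at an interior minimizer, non-negative if $\alpha_j=0$, and non-positive if $\alpha_j=1$. In all three cases $x'\wedge m_j=(1-\alpha_j)x'+\alpha_jm_j$, so that

$$(x'\wedge m_j)-H_j>J(x)+2\varepsilon_1 .$$

Let $j_\tau$ be the regime at the start of block $\tau$, and let $M_t=\sum_{\tau\le t}(\log\rho_\tau-m_{j_\tau})$. This is a $\tilde{\mathbb P}$-martingale, and Doob's inequality gives $\tilde{\mathbb E}\max_t|M_t|\le2B_0\sqrt n$. Also

$$\Phi\ge\sum_\tau(x'\wedge m_{j_\tau})-2\max_t|M_t|.$$

By Jensen's inequality,

$$\log\mathbb Ee^\Phi\ge\tilde{\mathbb E}\Big[\Phi-\sum_\tau H_{j_\tau}\Big]\ge n(J(x)+2\varepsilon_1)-4B_0\sqrt n.$$

Since $\varepsilon\le\varepsilon_1$, we get $\mathbb E[Z'\wedge k]\ge e^{nJ(x)}$ for large $n$. With (14), this proves the second inequality in (2).

*Step 5: large strikes.* Let $\mathbb Q=Z\cdot\mathbb P$ and $F(y)=\mathbb Q[\log Z\ge y]$. We claim that each $N_t$ can be chosen so that

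$$\mathbb Q_t\big[th+\log N_t+2\delta n\ge y\big]\le e^{7\eta n}F(y)\quad\text{for all }y. \tag{15}$$

Here $\mathbb Q_t$ is the conditional law given the first $t$ blocks, weighted by $N_t$.

Let $g=\min(1/F,e^{Cn})$. Since $\mathbb Q[F(\log Z)\le\theta]\le\theta$ for all $\theta>0$, we have $\mathbb E^{\mathbb Q}g(\log Z)\le1+Cn$. Fix $t$, put $v_n=g$, and define

$$v_{\tau-1}(y)=\begin{cases}\displaystyle\max_j\min_{\rho\in\mathcal R}\mathbb E\big[\rho^j\,v_\tau\big(y+\zeta(\rho^j)\big)\big],&\tau>t,\\[2mm] v_\tau(y+h+3\delta),&\tau\le t.\end{cases}$$

We apply Lemma 3 under $\mathbb Q$, taking for $Y_\tau$ the logarithm of the factor of $Z$ in block $\tau$. By (6), condition (a) holds with $\Gamma(s)=s(R(1+s)-\delta)$.

To check (b) for $\tau>t$, take the maximizing $j$ and a rule attaining $r(1+s)$. Let $\nu$ be the law of $\zeta(\rho^j)$ under $\rho^j\cdot\mathbb P$. By (9),

$$\int e^{sx}\nu(dx)\le e^{s(r(1+s)+4\delta)}\le e^{\Gamma(s)}.$$

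For $\tau\le t$, take the unit mass at $h+3\delta$ and use $h\le r(1+s)$. The lemma now gives $v_0(-\eta n)\le e^{7\eta n}$ for large $n$.

Start a walk at $W_t=t(h+3\delta)-\eta n$. In each block $\tau>t$, use a rule that minimizes $\mathbb E[\rho^jv_\tau(W_{\tau-1}+\zeta(\rho^j))]$ for the current regime $j$, and put $W_\tau=W_{\tau-1}+\zeta(\rho_\tau)$. Let $N_t$ be the product of the factors used. Then $v_\tau(W_\tau)$ is a $\mathbb Q_t$-supermartingale starting from $v_0(-\eta n)$. By Markov's inequality,

$$\mathbb Q_t[W_n\ge y]\le e^{7\eta n}\max\big(F(y),e^{-Cn}\big).$$

The choice of rules depends only on the rounded steps and the regimes. Hence the probability on the left is either zero or at least $p_0^n$. Since $e^{(7\eta-C)n}<p_0^n$, it is zero whenever $F(y)<e^{-Cn}$. Finally $W_n\ge th+\log N_t+2\delta n$, and (15) is proved.

Now let $k\ge e^{n(h+2\delta)}$. For large $n$, (11) gives $\bar A\le k/2$ and

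$$(Z'-k)_+\le\sum_t\Big(D_tN_t-\frac k{2n}\Big)_+\le\sum_tD_tN_t\,1_{\{C_1K_tN_t>k/(2n)\}}.$$

When $\delta n\ge\log(4nC_1)$, the event in the indicator implies $th+\log N_t+2\delta n\ge\log(2k)$. Conditioning on the first $t$ blocks and using (11) and (15), we obtain

$$\mathbb E(Z'-k)_+\le C_1e^{(7\eta-\varepsilon)n}\,\mathbb Q[Z\ge2k]\le\tfrac12\mathbb E[Z;Z\ge2k]\le\mathbb E(Z-k)_+$$

for large $n$. This is the third inequality in (2). The three ranges cover all $k>0$. ■

## 5. Dominance over long horizons

We first show that the conclusion of Theorem 2 implies $\mathcal M_{an}\succeq\mathcal N_{bn}$. Fix the initial regimes and a gain $G'$ of $\mathcal N$ with values in $[m_-,m_+]$. For a probability measure $\theta$ on this interval, let $u(x)=-\int(k-x)_+\,\theta(dk)$, with conjugate $V$. For every $y\ge0$ and every martingale density $Z$ of $\mathcal M$, Theorem 2 gives

$$\mathbb Eu(G')\le\mathbb EV(yZ')\le\mathbb EV(yZ).$$

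By Theorem 1, $\sup_G\mathbb Eu(G)\ge\mathbb Eu(G')$, where $G$ runs over the gains of $\mathcal M$. The measures $\theta$ form a weakly compact convex set. So the minimax theorem provides gains $G^l$ with

$$\mathbb E(k-G^l)_+\le\mathbb E(k-G')_++1/l\quad\text{for all }k\in[m_-,m_+].$$

The negative parts of the $G^l$ are bounded in $L^1$. So are the positive parts, because the best gain–loss ratio is finite. The Cesàro means of a subsequence therefore converge almost surely to the gain $G$ of a predictable process $\xi$. By Fatou's lemma, $\mathbb E(k-G)_+\le\mathbb E(k-G')_+$ on $[m_-,m_+]$.

The case $k=m_-$ shows that $G\ge m_-$, which covers smaller $k$. For $k>m_+$,

$$\mathbb E(k-G)_+\le k-m_++\mathbb E(m_+-G)_+\le\mathbb E(k-G')_+.$$

It remains to see that $\xi$ is bounded. Absence of arbitrage and backward induction show that the partial gains satisfy $G_t\ge m_-$. Then (1) gives $c_0|\xi_t|\le G_{t-1}-m_-$, and forward induction bounds $\xi$. Thus $\mathcal M_{an}\succeq\mathcal N_{bn}$. The same argument shows that bounded strategies produce every gain that is bounded below.

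Next, suppose that $R^-_{\mathcal M}>cR^+_{\mathcal N}$ on $[-\infty,\infty]$ for some $c>0$. The continuous functions

$$2^{-m}\Big(R^-_{\mathcal M,2^m}-\big(c+\tfrac1m\big)R^+_{\mathcal N,2^m}\Big)$$

are non-decreasing in $m$ and have a positive pointwise limit. By compactness, one of them is positive everywhere. For this $m$, choose multiples $a,b$ of $2^m$ with $c<b/a<c+1/m$. Superadditivity and subadditivity then give the hypothesis of Theorem 2.

For large $T$ and $n=\lfloor T/a\rfloor$, we have $an\le T$ and $bn\ge\lceil cT\rceil$. An investor can always stop trading, so $\mathcal M_T\succeq\mathcal N_{\lceil cT\rceil}$.

Conversely, suppose that $\mathcal M_T\succeq\mathcal N_{T'}$. Applying Definition 1 to the utilities $u_\alpha$ and using (5), we find

$$TR^-_{\mathcal M}\ge R^-_{\mathcal M,T}\ge R^+_{\mathcal N,T'}\ge T'R^+_{\mathcal N}.$$

These arguments establish the main result of the article.

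**THEOREM 3** *Let $\mathcal M$ and $\mathcal N$ be arbitrage-free markets with bounded returns and finitely many regimes, and let $c>0$.*

*(i) If $R^-_{\mathcal M}(\alpha)>cR^+_{\mathcal N}(\alpha)$ for all $\alpha\in[-\infty,\infty]$, then there is $T_0$ such that $\mathcal M_T\succeq\mathcal N_{\lceil cT\rceil}$ for all $T\ge T_0$.*

*(ii) If $\mathcal M_T\succeq\mathcal N_{T'}$ for one pair of horizons with $T'\ge cT>0$, then $R^-_{\mathcal M}(\alpha)\ge cR^+_{\mathcal N}(\alpha)$ for all $\alpha$.*

*Consequently, if $R^-_{\mathcal M}$ is everywhere positive, then*

$$\lim_{T\to\infty}\frac1T\sup\{T'\ge0\mid\mathcal M_T\succeq\mathcal N_{T'}\}=\inf_{\alpha\in[-\infty,\infty]}\frac{R^-_{\mathcal M}(\alpha)}{R^+_{\mathcal N}(\alpha)},$$

*where a ratio with zero denominator is read as $+\infty$.*

For i.i.d. returns and $c=1$ the statement is especially simple. If each of the investors $u_\alpha$ strictly prefers $\mathcal M$ over one period, then beyond one common horizon all risk-averse investors weakly prefer $\mathcal M$. We can also locate the gain–loss ratio within the criterion.

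**PROPOSITION 1** *In a market with one regime and spectrum $R$,*

$$\lim_{T\to\infty}\frac1T\log\lambda^*_T=R(-\infty)+R(\infty).$$

*Proof* By the gain–loss duality, $\log\lambda^*_T$ is the minimum of $d_{-\infty}(Z)+d_\infty(Z)$ over $\mathcal P_T$. By Lemma 1 it is at least $T(R(-\infty)+R(\infty))$.

Conversely, take $\rho^\pm\in\mathcal P_1$ and put $\beta_\pm=d_{\pm\infty}(\rho^\pm)$. Use the construction of Step 2 with a single account of mass one, the rule $\rho^-$ and the caps $e^{t\beta_+}$. Continue every overflow with $\rho^+$. The resulting density lies between $e^{-T\beta_-}$ and $(1+T\|\rho^-\|_\infty)e^{T\beta_+}$. Let $T\to\infty$, and then minimize $\beta_-$ and $\beta_+$ separately. ■

Thus the growth of the best gain–loss ratio records only the sum of the two end values of the spectrum, while dominance depends on the whole curve.

*Example 2* Let $\mathcal B$ be the binomial market of Example 1. Let $\mathcal C$ be the incomplete market whose return is $0.1$, $0$ or $-0.1$ with probabilities $3/8$, $1/2$ and $1/8$. Both have $\lambda_1^*=3$. The one-period optimal utility in $\mathcal C$ is the average of that in $\mathcal B$ and $u_\alpha(0)$. With $\rho$ the one-period density of $\mathcal B$, this gives

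$$\frac{R_{\mathcal C}(\alpha)}{R_{\mathcal B}(\alpha)}=\frac1z\log\frac{1+e^z}2,\qquad z=-\frac{\log\mathbb E\rho^\alpha}{\alpha-1}.$$

By convexity, the ratio increases with $z$, and $z$ decreases from $\log(3/2)$ to $-\log2$ as $\alpha$ increases. The ratio therefore ranges from $\log(4/3)/\log2\approx0.415$ to $\log(5/4)/\log(3/2)\approx0.550$.

Hence, for large $T$, every risk-averse investor finds $T$ periods of $\mathcal C$ at least as good as $0.41T$ periods of $\mathcal B$, and no better than $0.56T$ periods. For any ratio of horizons strictly between the two exact constants, neither market dominates the other.

Theorem 3 does not decide the case in which the two curves touch without crossing. Our proof also uses the boundedness of the returns and the finiteness of the set of regimes, and we leave the removal of these assumptions open.
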